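# Global pitchfork bifurcation of multi-topic beliefs over signed networks with sigmoidal responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bizyaeva, Franci and Leonard proved that, at a simple real leading eigenvalue, multi-topic beliefs on a signed network form in a local pitchfork bifurcation. For sigmoidal responses we determine how far this description holds globally. For arbitrary signed directed graphs with such an eigenvalue, we identify an attention threshold below which the pitchfork contains every equilibrium of unbiased agents. The threshold is exact when the sigmoid may differ from one signal to another. For strongly connected, structurally balanced graphs we compute it from the second real eigenvalues of the principal submatrices of one matrix. On these graphs, unbiased agents are almost globally bistable between the bifurcation point and the threshold, and below the threshold the equilibria are totally ordered for every bias. If these graphs are undirected, the threshold is at least the harmonic mean of the first two critical attention values, and this bound is attained. If they are directed, no spectral gap keeps it away from the bifurcation point. We also prove almost global bistability, in an explicit range, for a class of undirected graphs that need not be balanced.

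## I. Introduction

Networks of agents with saturating interactions are used to model opinion formation in societies and decisions in animal groups and robot teams [1]–[3]. In these models a group stays undecided while its members pay little attention to each other, and commits once attention passes a critical value $u^*$. To predict or design the outcome, one needs to know which committed states exist and which of them the group will reach.

Bizyaeva, Franci and Leonard [1] studied agents that communicate over one signed graph about topics linked by a second signed graph. Their multi-option pitchfork theorem [1, Theorem V.1] describes the equilibria that appear at $u^*$ when the leading eigenvalue is real and simple. The theorem is local. It concerns states near neutrality, attention in an unspecified neighborhood of $u^*$, and small biases. Recent pitchfork theorems for constrained agents [4] and for large networks [5] are also local.

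Global results are known for a single topic. For undirected networks, balanced [6] or not [7], Fontan and Altafini showed that exactly three equilibria exist between the first and second critical values. The same range is asserted for directed graphs in [8, Corollary III.2.1]. We show that the second eigenvalue gives the wrong range in general, both for directed graphs and for several topics on undirected graphs, and we find the quantity that replaces it.

This paper makes four contributions, all under the eigenvalue hypothesis of [1, Theorem V.1] and, unless otherwise noted, for unbiased agents with sigmoidal responses.

1. For arbitrary signed directed graphs we identify a threshold $\bar u$ below which the pitchfork is the complete diagram of equilibria. For every $u>\bar u$, some assignment of sigmoids to signals gives at least five equilibria.
2. For strongly connected, structurally balanced graphs we give a finite formula for $\bar u$ and prove almost global bistability on $(u^*,\bar u)$. Below $\bar u$ the equilibria are totally ordered for biases of any size.
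3. For these graphs we prove a dimension-free lower bound on $\bar u$, which the model of [1] attains. We also construct directed counterexamples to the range asserted in [8].
4. For undirected graphs in the two classes singled out in [1], which include unbalanced graphs, and an odd cross-topic response, we prove almost global bistability in an explicit range.

Several of our tools are classical. Comparing secant with tangent slopes and then counting by degree is standard in self-adjoint problems [9], and related slope comparisons appear in [6], [7]. Reducing a determinant to the vertices of a box is familiar from interval matrices [10]. Digraphs with a large spectral gap and poor expansion are studied in [11]. What we add is the exact threshold in the absence of symmetry, its evaluation, and its sharp estimate.

Section II collects background and Section III states the model. Section IV treats arbitrary signed graphs, Section V balanced graphs, and Section VI undirected graphs. Section VII discusses the scope of the results. All proofs are given in the Appendix.

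## II. Background

### A. Notation and mathematical preliminaries

The symbols $\succ$ and $\succeq$ denote entrywise inequalities. The vector $\mathbf 1_I$ is the indicator of an index set $I$, and $\mathbf 1$ is the vector of ones. We write $\mathcal I$ for the identity, $X[I]$ for a principal submatrix, $\rho(X)$ for the spectral radius, and $\operatorname{sym}X=(X+X^T)/2$. Eigenvalues are counted with algebraic multiplicity. We set $1/0=\inf\emptyset=\infty$. An equilibrium is *nondegenerate* if its Jacobian is invertible.

We use Perron–Frobenius theory and Ky Fan's inequality [12]. The latter says that the sum of the two largest eigenvalues of $\operatorname{sym}X$ is at least $x^TXx+y^TXy$ for orthonormal $x,y$. This sum also bounds the sum of the real parts of any two eigenvalues of $X$.

**Proposition II.1 (Known global results).** Consider $\dot x=f(x)$ on $\mathbb R^N$, where $f$ is $C^1$ and $f(x)+dx$ is bounded for some $d>0$.

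i) (Brouwer degree.) If all equilibria are nondegenerate, they are finitely many and their indices $\operatorname{sign}\det(-Df)$ sum to $1$.

ii) [13] Suppose $Df$ is everywhere irreducible with nonnegative off-diagonal entries. Then the flow preserves $\succeq$, and a trajectory that starts where $f\succeq0$ ($f\preceq 0$) is nondecreasing (nonincreasing). Almost every initial condition has an $\omega$-limit set consisting of equilibria.

iii) [14], [15] If the two largest eigenvalues of $\operatorname{sym}Df$ have negative sum everywhere, then every trajectory converges to an equilibrium.

### B. Signed graphs

Graphs are simple and may be directed. An adjacency matrix $A$ has entries in $\{0,\pm1\}$ and zero diagonal. A *switching matrix* is a diagonal matrix $\Theta$ with diagonal entries $\pm1$.

We use the two classes of [1]. A graph is *Class I* if, for some $\Theta$, all sufficiently high powers of $\Theta A\Theta$ are entrywise positive. It is *Class II* if it is strongly connected and structurally balanced, that is, $\Theta A\Theta\succeq0$ for some $\Theta$. In both classes $\rho(A)$ is a simple eigenvalue whose eigenvector has no zero entry [1, Section II].

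## III. Nonlinear belief formation dynamics

### A. Model statement

Let $A_a$ be the adjacency matrix of the communication graph $\mathcal G_a$ on $N_a$ agents. Let $A_o$ be that of the belief system graph $\mathcal G_o$ on $N_o$ topics. The belief $z_{ij}$ of agent $i$ on topic $j$ evolves by [1]

$$
\dot z_{ij}=-dz_{ij}+b_{ij}+uS_1\Big(\alpha z_{ij}+\gamma\sum_k(A_a)_{ik}z_{kj}\Big)+u\sum_lS_2\Big((A_o)_{jl}\big(\beta z_{il}+\delta\sum_k(A_a)_{ik}z_{kl}\big)\Big). \tag{1}
$$

Here $d>0$ is the damping, $u>0$ the attention, $b$ the bias, and $\alpha,\beta,\gamma,\delta\ge0$. The state is $Z\in\mathbb R^N$ with $N=N_aN_o\ge2$. The functions $S_1,S_2$ are responses in the following sense.

**Definition 1.** A *response* is a bounded $C^1$ function $s$ with $s(0)=0$, $s'(0)=1$ and $s'>0$. It is a *sigmoid* if $s'(y)<s(y)/y$ for all $y\ne0$.

For a sigmoid, $s(y)/y$ decreases as $y$ moves away from $0$, so $0<s'(y)<s(y)/y<1$ for $y\neq0$. Every response with $ys''(y)<0$ for $y\ne0$ is a sigmoid. Sigmoids need not be odd.

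Put $P=\alpha\mathcal I+\gamma A_a$, $Q=\beta\mathcal I+\delta A_a$ and $M=P\otimes\mathcal I+Q\otimes A_o$. The Jacobian at $Z=0$ is $-d\mathcal I+uM$. The eigenvalues of $M$ are $\alpha+\gamma\lambda+\beta\mu+\delta\lambda\mu$, where $\lambda$ and $\mu$ range over those of $A_a$ and $A_o$. Throughout we make the eigenvalue hypothesis of [1, Theorem V.1].

**Assumption 1.** $M$ has a simple real eigenvalue $\xi_1>0$ that exceeds the real part of every other eigenvalue.

Let $v=v_a\otimes v_o$ and $w=w_a\otimes w_o$ be the corresponding right and left eigenvectors, with $w^Tv=1$. The critical attention is $u^*=d/\xi_1$.

### B. Channel form

We call each scalar signal that passes through a response a *channel*. With $n$ channels, (1) takes the form

$$
\dot Z=-dZ+uB\,\mathbf s(CZ)+b,\qquad \mathbf s(y)=(s_1(y_1),\dots,s_n(y_n))^T,\qquad BC=M. \tag{2}
$$

If $S_2$ is odd, we use the responses $S_1,S_2$ on two blocks of channels, with

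$$
B=\begin{pmatrix}\mathcal I&\mathcal I\otimes A_o\end{pmatrix},\qquad C=\begin{pmatrix}P\otimes\mathcal I\\ Q\otimes\mathcal I\end{pmatrix}. \tag{3}
$$

For general $S_2$, split $A_o=A_o^+-A_o^-$ into its positive and negative parts. Take $B=(\mathcal I,\ \mathcal I\otimes A_o^+,\ -\mathcal I\otimes A_o^-)$, repeat the block $Q\otimes \mathcal I$ in $C$, and use $S_1(y)$, $S_2(y)$, $-S_2(-y)$. For one topic, take $B=\mathcal I$ and $C=P$.

We fix one of these three forms and allow each channel its own response $s_k$. Whatever holds for all such choices holds in particular for (1). We write $B_k$ for column $k$ of $B$, $C_k$ for row $k$ of $C$, and $L=CB$.

## IV. Global bifurcation analysis

For a vector of channel gains $g\in\mathbb R^n$, let

$$
M(g)=B\operatorname{diag}(g)C,\qquad \Delta(g)=\det(\mathcal I-M(g))=\det(\mathcal I-L\operatorname{diag}(g)).
$$

The polynomial $\Delta$ is affine in each variable, and $\Delta(0)=1$.

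**Definition 2.** The *global threshold* is

$$
\bar u=d\cdot\inf\big\{\max_k g_k:\ \Delta(g)=\Delta(g')=0\text{ for some }g'\text{ with }0\prec g'\prec g\big\}. \tag{4}
$$

For a fixed channel form, $\bar u$ depends only on the two graphs and on $d,\alpha,\beta,\gamma,\delta$.

**Theorem IV.1 (Global multi-option pitchfork).** Consider (2) on any signed directed graphs satisfying Assumption 1.

1) **Unbiased agents below the threshold.** Let $b=0$, let the $s_k$ be any sigmoids, and let $u<\bar u$. If $u\le u^*$, the origin is the only equilibrium in $\mathbb R^N$. If $u>u^*$, there are exactly two other equilibria, and their Jacobians have no real eigenvalue $\ge0$. These equilibria form two $C^1$ branches over $(u^*,\bar u)$, which tend to $0$ tangentially to $\operatorname{span}\{v_a\otimes v_o\}$ as $u\downarrow u^*$.

2) **Unbiased agents above the threshold.** For every $u>\bar u$ there are smooth odd sigmoids $s_k$ for which (2) with $b=0$ has at least five equilibria.

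3) **Perturbed responses and biased agents.** Suppose $u^*<u'<\bar u$, and let the $s_k$ be $C^3$ sigmoids with $s_k'''(0)<0$. There is $\varepsilon>0$ with the following property. If each $s_k$ is changed by less than $\varepsilon$ in the $C^3(\mathbb R)$ norm and $\|b\|<\varepsilon$, then (2) has at most three equilibria in $\mathbb R^N$ for every $u\le u'$.

The perturbed responses in part 3 need not be sigmoids. That part therefore covers the transcritical and biased unfoldings in [1, Theorem V.1].

The interval $(u^*,\bar u)$ can be empty. The next result gives a finite test, and compares $\bar u$ with the second eigenvalue.

**Proposition IV.2.** i) If all proper principal minors of $\mathcal I-L/\xi_1$ are positive, then $\bar u>u^*$. If one is negative, then $\bar u\le u^*$, and some odd sigmoids produce a nonzero unbiased equilibrium at an attention below $u^*$.

ii) $\bar u\le d/\xi$ for every real eigenvalue $\xi\in(0,\xi_1)$ of $M$. If $L$ is symmetric, then $\bar u=d/\max\{\xi_2,0\}$, where $\xi_2$ is the second largest eigenvalue of $M$.

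For one topic on an undirected graph, $L$ is symmetric and we recover the second-eigenvalue range of [6], [7]. With several topics, $L$ is generally not symmetric even when both graphs are undirected.

## V. Bistable belief formation: structurally balanced graphs

In this section both graphs are Class II, with switching matrices $\Theta_a,\Theta_o$, and $\Theta=\Theta_a\otimes\Theta_o$. The graphs may be directed, and $N_o=1$ is allowed. We call $Z$ *mixed* if $\Theta Z$ has entries of both signs. A mixed state breaks the sign pattern prescribed by the two balanced bipartitions.

For a set $I$ of channels, let $\eta_I$ be the second largest positive real eigenvalue of $L[I]$, or $0$ if there are fewer than two. Put $\eta=\max_I\eta_I$.

**Theorem V.1 (Exact threshold and global bistability).** Let both graphs be Class II and let Assumption 1 hold.

1) **Threshold.** $\bar u=d/\eta>u^*$.

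2) **Unbiased agents.** Let $b=0$ and let the $s_k$ be sigmoids. For $u\le u^*$ the origin is globally asymptotically stable. For every $u>u^*$ there are locally exponentially stable equilibria $Z^\pm$ with $\Theta Z^+\succ0\succ\Theta Z^-$. For $u^*<u<\bar u$ these are the only nonzero equilibria, and almost every trajectory converges to one of them.

3) **Biased agents.** Let the $s_k$ be any responses with $s_k'\le\kappa$, and let $\kappa u<\bar u$. For every $b\in\mathbb R^N$, distinct equilibria $Z,Z'$ satisfy $\Theta Z\succ\Theta Z'$ or $\Theta Z\prec\Theta Z'$.

4) **Sharpness.** Let $u>\bar u$. There are smooth odd sigmoids $s_k$ for which (2) with $b=0$ has a locally exponentially stable mixed equilibrium. Suppose in addition that the form is (3), $\alpha\notin\{0,\gamma\}$ and $\beta\notin\{0,\delta\}$. Then there are smooth odd responses $S_1,S_2$ with slopes at most $1$, and a bias, for which (1) has two locally exponentially stable equilibria whose difference is mixed.

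Thus the same number marks the first possible additional equilibrium and the first possible additional attractor. Its formula involves $2^n$ submatrices, so we also give a bound that needs one symmetric eigenvalue problem. Let $W=\operatorname{diag}(\sqrt{w_r/v_r})$, and let $\hat\xi_2$ be the second largest eigenvalue of $\operatorname{sym}(WMW^{-1})$. If both graphs are undirected, then $\hat\xi_2=\xi_2$.

**Proposition V.2 (Harmonic mean bound).** i) Under the hypotheses of Theorem V.1,

$$
\bar u\ge\frac{2d}{\xi_1+\hat\xi_2}. \tag{5}
$$

ii) Let $\mathcal G_a$ be connected, undirected and all-positive, with largest eigenvalues $\lambda_1>\lambda_2$. Let $\mathcal G_o$ be a single positive undirected edge, $\delta=0$ and $0<2\beta\le\gamma(\lambda_1-\lambda_2)$. Then equality holds in (5). For each $u>\bar u$ and all sufficiently small $\varepsilon>0$, model (1) with $b=0$, $S_1=\tanh$ and $S_2(y)=\varepsilon\tanh(y/\varepsilon)$ has a locally exponentially stable mixed equilibrium.

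For undirected graphs with $\xi_2>0$, the bound (5) is the harmonic mean of $u^*$ and $d/\xi_2$. By part ii), additional attractors can appear before the second critical value.

For directed graphs, the eigenvalues of $A_a$ can mislead in either direction.

**Example V.1.** Take one topic, $\gamma>0$, and a positive directed cycle with $N_a\ge3$. Every proper principal submatrix of $L=\alpha\mathcal I+\gamma A_a$ has $\alpha$ as its only eigenvalue. The real eigenvalues of $L$ itself lie in $\{\alpha\pm\gamma\}$. Hence $\bar u=d/\alpha$ for all $N_a$, although the spectral gap vanishes as $N_a\to\infty$.

**Proposition V.3 (A spectral gap does not suffice).** For every $\varepsilon>0$ there is a strongly connected all-positive digraph, whose eigenvalues other than $\lambda_1=\rho(A_a)$ are real and nonpositive, with the following property. Consider (1) with one topic, $S_1=\tanh$, $b=0$, $\alpha\ge0$, $\gamma>0$ and $u=(1+\varepsilon)d/(\gamma\lambda_1)$. There is a forward-invariant box of mixed states that has nonempty interior and contains an equilibrium.

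For $\alpha=0$ this attention is $(1+\varepsilon)u^*$. For small $\alpha>0$ it lies in $(u^*,d/\alpha)$, where [8, Corollary III.2.1] asserts that there are only three equilibria. That assertion therefore fails for general directed graphs.

## VI. Bistable belief formation: undirected graphs

Without structural balance the flow need not preserve an order. We now let each graph be undirected and of Class I or II. An unbalanced example is the complete graph on five vertices with one negative edge.

Let $\lambda_1=\rho(A_a)$, $\mu_1=\rho(A_o)$, $p_1=\alpha+\gamma\lambda_1$ and $q_1=\beta+\delta\lambda_1$, and suppose $p_1,q_1,\mu_1>0$. Then $\xi_1=p_1+q_1\mu_1$. Define

$$
h(\lambda,\mu)=\frac{p_1}4\Big(1+\frac{\alpha+\gamma\lambda}{p_1}\Big)^2+\frac{q_1\mu_1}4\Big(\frac{\mu}{\mu_1}+\frac{\beta+\delta\lambda}{q_1}\Big)^2 .
$$

Let $h_2$ be the maximum of $h$ over the eigenvalue pairs other than $(\lambda_1,\mu_1)$. Let $\nu=\min_r|v_r|/\|v\|>0$.

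**Theorem VI.1 (Bistability without balance).** Consider (2)–(3) with sigmoids, under the assumptions above and Assumption 1. Then $h_2<\xi_1$, and the following hold.

1) $\displaystyle \bar u\ge u_c:=\frac{d}{\xi_1-\nu^2(\xi_1-h_2)}>u^*$.

2) For $u<2d/(\xi_1+h_2)$ and every bias, every trajectory converges to an equilibrium.

3) Let $b=0$. For $u\le u^*$ every trajectory converges to $0$. For $u^*<u<u_c$ the two nonzero equilibria are locally exponentially stable, and almost every trajectory converges to one of them.

## VII. Discussion and final remarks

For sigmoidal responses, the local pitchfork of [1] is the complete diagram of unbiased equilibria up to $\bar u$. On balanced graphs the threshold has a simple reading. Saturation can switch off a set of channels, and bistability can fail once the remaining channels support two real unstable modes.

The results have three limits. First, for unbiased agents $\bar u$ is exact over sigmoids that may vary between channels. For one prescribed pair $S_1,S_2$, the pitchfork may remain complete beyond $\bar u$. Second, on general signed digraphs Theorem IV.1 counts equilibria but does not exclude oscillations. Convergence is proved only for the graphs of Sections V and VI. Third, we do not claim that the bounds of Theorem VI.1 are sharp. A formula for $\bar u$ on unbalanced graphs, comparable to that of Theorem V.1, remains to be found.

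## Appendix

Throughout, $\tau=u/d$, $\tau^*=1/\xi_1$ and $\bar\tau=\bar u/d$. The Jacobian of (2) at $Z$ is $-d(\mathcal I-M(g^Z))$, where $g^Z_k=\tau s_k'(C_kZ)>0$.

### Two lemmas on sigmoids

**Lemma A.1.** Let $Z\neq0$ be an equilibrium of (2) with sigmoids and $b=0$, and let $\tau'>\tau$. There is $g$ with $g^Z\prec g\preceq\tau'\mathbf 1$ and $M(g)Z=Z$.

*Proof.* Put $y=CZ$. Take $g_k=\tau s_k(y_k)/y_k$ if $y_k\ne0$, and $g_k=\tau'$ otherwise. ∎

**Lemma A.2.** Let $0<D'<D<1$ and $y,y'\in\mathbb R$. For all large $R$ there is a smooth odd sigmoid with $s(y)=Dy$ and $s(Ry')=D'Ry'$. If only the first condition is imposed and $y\ne0$, then $s'(y)$ can be made arbitrarily small.

*Proof.* Let $a=|y|$ and $a'=R|y'|$. A condition at $0$ is void. If $a,a'>0$, the conditions prescribe the means of $s'$ on $[0,a]$ and $[a,a']$. These are $D$ and $(D'a'-Da)/(a'-a)$, and the latter tends to $D'$. For large $R$ the prescribed means are therefore decreasing and lie in $(0,1)$.

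Choose a smooth, even, positive, integrable function with these means that equals $1$ at $0$ and strictly decreases on $[0,\infty)$. Its primitive vanishing at $0$ is the required sigmoid. For the last claim, let the function stay near $1$ until about $Da$ and then drop close to $0$. ∎

### Proof of Theorem IV.1

1) Let $Z\ne0$ be an equilibrium. Apply Lemma A.1 with $\tau<\tau'<\bar\tau$, so that $\Delta(g)=0$. For $0<r\le1$ we have $0\prec rg^Z\prec g$, and (4) gives $\Delta(rg^Z)\ne0$. Hence $M(g^Z)$ has no real eigenvalue $\ge1$, and the Jacobian has no real eigenvalue $\ge0$. Since $\Delta(0)=1$, we also have $\Delta(g^Z)>0$. Every nonzero equilibrium is thus nondegenerate with index $+1$.

The polynomial $r\mapsto\Delta(r\mathbf 1)=\det(\mathcal I-rM)$ is positive on $[0,\tau^*)$ and has a simple zero at $\tau^*$. By (4) it has no zero in $(\tau^*,\bar\tau)$. So the origin has index $+1$ for $u<u^*$ and index $-1$ for $u^*<u<\bar u$. By Proposition II.1.i, the number of nonzero equilibria is $0$ in the first case and $2$ in the second. A nonzero equilibrium at $u=u^*<\bar u$ would be nondegenerate and would persist for slightly smaller $u$, which is impossible.

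The implicit function theorem now gives two $C^1$ branches over $(u^*,\bar u)$. They are bounded as $u\downarrow u^*$, and their limit points are equilibria at $u^*$, so they tend to $0$. Dividing the equilibrium equation by $\|Z\|$ shows that every limit point of $Z/\|Z\|$ lies in $\ker(\mathcal I-\tau^*M)=\operatorname{span}\{v\}$.

2) Choose zeros $0\prec g'\prec g\prec\tau\mathbf 1$ of $\Delta$, and nonzero $Z,Z'$ with $M(g)Z=Z$ and $M(g')Z'=Z'$. For large $R$, Lemma A.2 gives odd sigmoids with

$$
\tau s_k(C_kZ)=g_kC_kZ,\qquad \tau s_k(RC_kZ')=g_k'RC_kZ'.
$$

Then $0,\pm Z,\pm RZ'$ are equilibria, and they are distinct for large $R$.

3) Put $c_k=(w^TB_k)(C_kv)$, so that $\sum_kc_k=\xi_1>0$. By Assumption 1, the adjugate of $\mathcal I-\tau^*M$ is a positive multiple of $vw^T$. Hence $\nabla\Delta(\tau^*\mathbf 1)$ is a positive multiple of $-c$.

We claim that $c\succeq0$. Otherwise there is $x\succ0$ with $x^T\nabla\Delta(\tau^*\mathbf 1)>0$, so $\Delta(\tau^*\mathbf 1-\theta x)<0$ for small $\theta>0$. The segment from $0$ to this point contains a zero $g'$ with $0\prec g'\prec\tau^*\mathbf 1$. This contradicts $\bar\tau>\tau^*$.

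Each $s_k'$ is maximal at $0$, so $s_k''(0)=0$. The Lyapunov–Schmidt reduction [16, Chapter I] of $Z-\tau^*B\mathbf s(CZ)=0$ at the origin is therefore a scalar equation $\varphi=0$ with

$$
\varphi'''(0)=-\tau^*\sum_kc_k(C_kv)^2s_k'''(0)>0.
$$

The reduced function depends continuously, in $C^3$, on $u$, $b$ and the responses. By Rolle's theorem, every nearby system has at most three equilibria in a fixed neighborhood of $0$.

Suppose the statement fails. Then there are perturbations tending to zero and attentions tending to some $u_\infty\in[0,u']$, each with at least four equilibria. These equilibria are bounded and accumulate only at unperturbed equilibria for $u_\infty$. If $u_\infty=u^*$, they tend to $0$, which contradicts the previous paragraph. Otherwise there are at most three unperturbed equilibria, all nondegenerate, and each has a locally unique continuation. This is again a contradiction. ∎

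### Proof of Proposition IV.2

i) The principal minors are the values $\Delta(\tau^*\mathbf 1_I)$ at the vertices of $[0,\tau^*]^n$. Suppose the proper ones are positive. Since $\Delta$ is affine in each variable, its only zero in this cube is $\tau^*\mathbf 1$, and $\nabla\Delta\prec0$ there. By compactness, all zeros in a slightly larger cube $[0,\tau^*+\theta]^n$ lie in a ball on which $\nabla\Delta\prec0$. No two of them are ordered, so $\bar\tau>\tau^*$.

If a minor is negative, then $\Delta$ is negative somewhere in $(0,\tau^*)^n$, and so it has a zero $g'$ there. Thus $\bar\tau\le\tau^*$. For $\max_kg_k'<\tau<\tau^*$, Lemma A.2 makes a null vector of $\mathcal I-M(g')$ an equilibrium.

ii) The ordered zeros $\mathbf 1/\xi_1\prec\mathbf 1/\xi$ give the upper bound. Let $L$ be symmetric, and let $g\succ0$ be a zero with $\max_kg_k<1/\max\{\xi_2,0\}$. The matrix $\operatorname{diag}(g)^{-1}-L$ is singular and, by Weyl's inequality, has at most one nonpositive eigenvalue. It is therefore positive semidefinite. For $0\prec g'\prec g$, the matrix $\operatorname{diag}(g')^{-1}-L$ is then positive definite, so $\Delta(g')\neq0$. ∎

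### Proof of Theorem V.1

Apply $\Theta$ to the state and to each block of channels. This makes $B$ and $C$ nonnegative and preserves $\Delta$ and every $\eta_I$. It replaces some $s_k(y)$ by $-s_k(-y)$, which preserves the hypotheses and leaves odd responses unchanged. We may therefore assume $\Theta=\mathcal I$.

Products of Perron vectors of the two graphs are positive right and left eigenvectors of $M\succeq0$, so we may take $v,w\succ0$. A nonnegative matrix with such eigenvectors is, up to permutation, a direct sum of irreducible blocks of equal spectral radius. As $\xi_1$ is simple, $M$ is irreducible. So is $M(g)$ for every $g\succ0$, and Proposition II.1.ii applies to (2).

Write $\rho(g)=\rho(M(g))$ for $g\succeq0$. This function is continuous, homogeneous and nondecreasing. In particular, $0\prec g'\prec g$ implies $\rho(g')<\rho(g)$. A zero $g\succ0$ of $\Delta$ has $\rho(g)\ge1$. If $\rho(g)>1$, then $g/\rho(g)\prec g$ is another zero. Hence

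$$
\bar\tau=\inf\{\max_kg_k:\ g\succ0,\ \Delta(g)=0,\ \rho(g)>1\}. \tag{6}
$$

Let $M(g)Z=Z\neq0$ with $g\succ0$. If $\rho(g)=1$, then $Z\succ0$ or $Z\prec0$. If $\rho(g)>1$, then $Z$ is orthogonal to a positive left Perron vector, so it is mixed.

1) *Lower bound.* Take $g$ as in (6) and let $r=\max_kg_k$. We move its coordinates to $\{0,r\}$ one at a time, while keeping

$$
\Delta(g)\ge0,\qquad\rho(g)>1. \tag{7}
$$

If the slope of $\Delta$ in $g_k$ is nonnegative, raise $g_k$ to $r$. Neither $\Delta$ nor $\rho$ decreases. If the slope is negative, lower $g_k$ to $0$. Then $\Delta>0$ once the motion begins, so $1$ is not an eigenvalue of $M(g)$, and $\rho$ cannot reach $1$.

We arrive at a vertex $r\mathbf 1_I$ satisfying (7). The monic characteristic polynomial of $M(r\mathbf 1_I)$ is nonnegative at $1$ and has a root greater than $1$. It therefore has at least two roots in $[1,\infty)$. The nonzero eigenvalues of $M(\mathbf 1_I)$ are those of $L[I]$, so $r\eta\ge1$. Thus $\bar\tau\ge1/\eta$.

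*Upper bound.* Suppose $\eta=\eta_I>0$, and fix $\theta>0$. If $\rho(L[I])>\eta$, put $g=\mathbf 1_I/\eta$. Otherwise $\eta$ is a multiple Perron root of $L[I]$. Its Frobenius normal form then has two irreducible diagonal blocks $I_1,I_2$ of spectral radius $\eta$, and we put $g=((1+\theta)\mathbf 1_{I_1}+\mathbf 1_{I_2})/\eta$. In both cases $\Delta(g)=0$, $\rho(g)>1$ and $\max_kg_k\le(1+\theta)/\eta$.

It remains to make $g$ strictly positive. Restricted to the coordinates in the support of $g$, the polynomial $\Delta$ is nonzero and harmonic. By the maximum principle it takes both signs arbitrarily near $g$. Both signs persist when the other coordinates are made slightly positive. The intermediate value theorem then gives zeros $\tilde g\succ0$ arbitrarily near $g$, and these have $\rho(\tilde g)>1$. By (6), $\bar\tau\le1/\eta$.

Finally, for each $I$ either $M(\mathbf 1_I)=M$ or, by irreducibility, $\rho(\mathbf 1_I)<\xi_1$. In both cases $\eta_I<\xi_1$, so $\bar u>u^*$.

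2) Let $V=w^T|Z|$. Its upper right derivative along trajectories is at most $-dV+uw^TB|\mathbf s(CZ)|$. Since $|s_k(y)|<|y|$ for $y\neq0$, the quantity $w^TB|\mathbf s(CZ)|$ is either zero or strictly less than $w^TBC|Z|=\xi_1V$. For $u\le u^*$, $V$ is therefore a strict, radially unbounded Lyapunov function.

Let $u>u^*$. The vector field at $\theta v$ is $\theta(u\xi_1-d)v+o(\theta)\succ0$ for small $\theta>0$. The trajectory from $\theta v$ is nondecreasing and bounded, so it converges to an equilibrium $Z^+\succ0$. Lemma A.1 gives $g\succ g^{Z^+}$ with $M(g)Z^+=Z^+$. Thus $\rho(g^{Z^+})<\rho(g)=1$, and $Z^+$ is exponentially stable. Starting from $-\theta v$ gives $Z^-$.

For $u<\bar u$, Theorem IV.1 excludes other nonzero equilibria. Limit sets are connected, so by Proposition II.1.ii almost every trajectory converges to $0$ or $Z^\pm$.

Suppose the trajectories from $Z$ and $Z+\theta v$, with $\theta>0$, both tend to $0$. Their difference $x$ is nonnegative and nonzero, and it solves $\dot x=-dx+dM(g)x$ with mean-value gains $g\to\tau\mathbf 1$. Since $\tau\xi_1>1$, the positive quantity $w^Tx$ eventually increases, which is a contradiction. The basin of $0$ is a Borel set that meets each line parallel to $v$ at most once. By Fubini's theorem it has measure zero.

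3) By the mean value theorem, $Z-Z'=M(g)(Z-Z')$ for some $g$ with $0\prec g\preceq\kappa\tau\mathbf 1$. By (6), $\rho(g)=1$. Hence $Z-Z'\succ0$ or $Z-Z'\prec0$.

4) We first find a mixed $Z$ and gains $g$ such that

$$
M(g)Z=Z,\qquad0\prec g\prec\tau\mathbf 1,\qquad C_kZ\ne0\ \text{ whenever }C_k\ne0. \tag{8}
$$

Call $\sigma\in\mathbb R^n$ *admissible* if $B\sigma$ is mixed and, for each $k$ in the support of $\sigma$, we have $(L\sigma)_k\neq0$ and $0<\sigma_k/(L\sigma)_k<\tau$. By (6) there are $g$ with $0\prec g\prec\tau\mathbf 1$ and a mixed $Z=M(g)Z$. Then $\sigma=\operatorname{diag}(g)CZ$ is admissible.

Choose an admissible $\sigma$ with maximal support $I$. Suppose $L_{kj}\ne0$ for some $k\notin I$ and $j\in I$. A small change of $\sigma_j$ ensures $(L\sigma)_k\ne0$. Giving $\sigma_k$ a sufficiently small value of the same sign preserves admissibility, contrary to maximality. So all such $L_{kj}$ vanish.

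The vector $x=B\mathbf 1_I\succeq0$ is nonzero, and $Cx=L\mathbf 1_I$ vanishes outside $I$. Hence $Mx=BCx$ is bounded entrywise by a multiple of $x$, and irreducibility gives $x\succ0$. For $k\notin I$, the equality $C_kx=0$ now forces $C_k=0$. Thus (8) holds with $Z=B\sigma$, with $g_k=\sigma_k/(L\sigma)_k$ on $I$, and with $g_k=\tau/2$ elsewhere.

By Lemma A.2, choose odd sigmoids with $\tau s_k(C_kZ)=g_kC_kZ$, and with $s_k'(C_kZ)$ small whenever $C_k\neq0$. Then $Z$ is an equilibrium whose Jacobian is close to $-d\mathcal I$. This proves the first claim.

For the second claim, the conditions on $\alpha,\beta$ make the rows within each block of $C$ nonzero and pairwise distinct up to sign. Choose $Z_0$ so that the numbers $|C_kZ_0|$ are nonzero and distinct within each block. Let $J_k$ be the interval with endpoints $C_kZ_0$ and $C_k(Z_0+\theta Z)$. It has positive length by (8). For small $\theta>0$, the intervals $\pm J_k$ of each block are disjoint and avoid $0$.

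For block $m\in\{1,2\}$, choose a smooth, even, integrable $S_m'$ with values in $(0,1]$ and $S_m'(0)=1$. Give it mean $g_k/\tau$ on each $J_k$ of that block, and make it small at the endpoints. Let $S_m$ be its odd primitive, and set $b=dZ_0-uB\mathbf s(CZ_0)$. By (8), both $Z_0$ and $Z_0+\theta Z$ are equilibria of (1). Both Jacobians are close to $-d\mathcal I$. ∎

### Proof of Proposition V.2

i) Switch as above. The nonnegative symmetric matrix $\hat H=\operatorname{sym}(WMW^{-1})$ has the positive eigenvector $Wv=W^{-1}w$, so its largest eigenvalue is $\xi_1$.

Take $g$ as in (6), $r=\max_kg_k$, and a mixed $Z=M(g)Z$. Its positive and negative parts satisfy $Z_\pm\preceq M(g)Z_\pm\preceq rMZ_\pm$. The vectors $x_\pm=WZ_\pm$ are nonzero, nonnegative and orthogonal, and $x_\pm^T\hat Hx_\pm\ge\|x_\pm\|^2/r$. Ky Fan's inequality gives $\xi_1+\hat\xi_2\ge2/r$, and (5) follows.

ii) The two largest eigenvalues of $M$ are $\alpha+\gamma\lambda_1\pm\beta$. The right side of (5) is therefore $d/(\alpha+\gamma\lambda_1)$. Let $u$ exceed this value. By part 2 of Theorem V.1, the single-topic system $\dot x=-dx+u\tanh(Px)$ has an exponentially stable equilibrium $x\succ0$.

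If the $S_2$ term is deleted from (1), the state with beliefs $x$ on the first topic and $-x$ on the second is an exponentially stable mixed equilibrium. Near it, the arguments $\beta z_{il}$ of $S_2$ are bounded away from zero. The deleted term thus tends to zero in $C^1$ there as $\varepsilon\to0$, and the stable equilibrium persists. Part 2 of Theorem V.1 then gives $u\ge\bar u$, so equality holds in (5). ∎

### Proof of Proposition V.3

Put $\kappa=(1+\varepsilon)/2$. Choose an odd $\ell$ such that $\rho_0=2(\ell+1)^{-1/\ell}$ satisfies $\kappa\rho_0>1$, and let $m=4\ell^2$. Let $K$ be the adjacency matrix of the digraph on $\mathbb Z_3\times\{\pm1\}^m$ with edges

$$
(c;e_1,\dots,e_m)\to(c+e_1;e_2,\dots,e_m,\pm1).
$$

This is a Kautz digraph, the $m$-fold line digraph of the complete digraph on three vertices. It is strongly connected and loopless, with out-degree $2$. Passing to a line digraph preserves the nonzero spectrum, so the nonzero eigenvalues of $K$ are $2,-1,-1$.

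Let $U^+$ and $U^-$ be the sets where $\sum_ie_i$ is positive and negative. The sum is even and changes by at most $2$ along an edge, so no edge joins these sets.

At least $\rho_0^\ell$ sign strings of length $\ell$ have sum $1$. In any concatenation of such strings, every window of length $m$ has sum at least $(4\ell-1)-\ell>0$. Counting walks gives $\rho(K[U^+])\ge\rho_0$, and likewise for $U^-$. Hence there are nonzero vectors $f^\pm\succeq0$, with supports $T^\pm\subseteq U^\pm$, such that $Kf^\pm\succeq\rho_0f^\pm$. Choose $\theta>0$ small, and then an integer $q$ large, so that

$$
\tanh\big(\kappa(\theta\rho_0f_i^\pm-2/q)\big)>\theta f_i^\pm\qquad(i\in T^\pm). \tag{9}
$$

Let $a_i=1$ on $T^+\cup T^-$ and $a_i=1/q$ elsewhere. The matrix $G=q\operatorname{diag}(a)^{-1}K\operatorname{diag}(a)$ has nonnegative integer entries and zero diagonal. Replace vertex $k$ by a cell of $\max_iG_{ik}$ agents. Give every agent of cell $i$ the first $G_{ik}$ agents of cell $k$ as neighbors.

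The resulting digraph is simple. It is strongly connected, because $K$ is irreducible and every agent is a neighbor of all agents of some cell. Its adjacency matrix factors as $A_a=EF$, where $E$ is the cell indicator matrix and $FE=G$. Its nonzero eigenvalues are therefore $2q,-q,-q$.

In the variable $x=Z/\tau$, the model reads $\dot x=d(\Phi(x)-x)$, where $\Phi(x)=\tanh(\tau\alpha x+\kappa A_ax/q)$. Consider the box in which each agent $r$ of cell $i$ satisfies

$$
x_r\in[\theta f_i^+,1]\ \ (i\in T^+),\qquad x_r\in[-1,-\theta f_i^-]\ \ (i\in T^-),\qquad x_r\in[-1,1]\ \ \text{otherwise}.
$$

An agent $r$ in a cell $i\in T^+$ has $qK_{ik}$ neighbors in each cell $k\in T^+$. It has none in the cells of $T^-$ and at most two elsewhere. On the box, therefore, $x_r>0$ and $(A_ax)_r/q\ge\theta\rho_0f_i^+-2/q$. The symmetric estimate holds for $T^-$.

By (9), $\Phi$ maps the box into itself. The box is thus forward invariant, and it contains an equilibrium by Brouwer's theorem. ∎

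### Proof of Theorem VI.1

Normalize $\|v\|=1$, and write $\tilde P=P\otimes\mathcal I$, $\tilde Q=Q\otimes\mathcal I$ and $\tilde A=\mathcal I\otimes A_o$. The symmetric matrix

$$
H=\frac{p_1}4\Big(\mathcal I+\frac{\tilde P}{p_1}\Big)^2+\frac{q_1\mu_1}4\Big(\frac{\tilde A}{\mu_1}+\frac{\tilde Q}{q_1}\Big)^2
$$

has eigenvalues $h(\lambda,\mu)\le\xi_1$, and $Hv=\xi_1v$. Equality $h=\xi_1$ requires $\alpha+\gamma\lambda=p_1$ and $(\beta+\delta\lambda)\mu=q_1\mu_1$. Such a pair generates the eigenvalue $\xi_1$ of $M$, so Assumption 1 gives $h_2<\xi_1$.

For $0\preceq g\preceq\tau\mathbf 1$ we have $M(g)=\tau(D_1\tilde P+\tilde AD_2\tilde Q)$, where $D_1,D_2$ are diagonal with entries in $[0,1]$. The scalar inequality $Dab\le(a+b)^2/4$ holds for $D\in[0,1]$. Applying it entrywise to the pairs $(x,\tilde Px/p_1)$ and $(\tilde Ax/\mu_1,\tilde Qx/q_1)$ gives

$$
x^TM(g)x\le\tau\,x^THx\qquad(x\in\mathbb R^N). \tag{10}
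$$

1) Let $u<u_c$, and let $g$ be a zero of $\Delta$ with $0\prec g\preceq\tau\mathbf 1$. Let $x,y$ be unit right and left null vectors of $\mathcal I-M(g)$, oriented so that $v^Tx,v^Ty\ge0$. By (10), the angle $\phi$ between $v$ and either of them satisfies

$$
\sin^2\phi\le\frac{\xi_1-1/\tau}{\xi_1-h_2}<\nu^2 .
$$

Let channel $k$ be entry $r$ of its block. Each of $B_k$ and $C_k^T$ is column $r$ of one of the matrices $X\in\{\mathcal I,\tilde A,\tilde P,\tilde Q\}$. These matrices are symmetric and satisfy $Xv=\|X\|v$ in the spectral norm. After multiplication by $\operatorname{sign}v_r$, each of the two columns therefore makes an angle with $v$ whose cosine is at least $\nu$. Since $\sin\phi<\nu$, it makes an acute angle with both $x$ and $y$. Consequently $(C_kx)(y^TB_k)>0$.

Since $\tau h_2<1$, (10) shows that the compression of $\mathcal I-M(g)$ to $v^\perp$ has positive definite symmetric part. Its determinant, which equals $v^T\operatorname{adj}(\mathcal I-M(g))v$, is therefore positive. Hence the adjugate is $c\,xy^T$ with $c>0$, and

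$$
\partial_k\Delta(g)=-c\,(C_kx)(y^TB_k)<0\qquad\text{for every }k.
$$

Along any increasing segment in $(0,\tau]^n$, $\Delta$ has negative derivative at each of its zeros, so it has at most one zero. Thus $\bar\tau\ge\tau$, which proves $\bar u\ge u_c$.

2) Apply (10) with $g=g^Z$. At every state, the two largest eigenvalues of the symmetric part of the Jacobian sum to at most $-2d+u(\xi_1+h_2)<0$. The claim follows from Proposition II.1.iii.

3) Since $\nu^2\le1/N\le1/2$, we have $u_c\le2d/(\xi_1+h_2)$. By parts 1 and 2, every trajectory converges to one of the equilibria listed in Theorem IV.1. This settles the case $u\le u^*$.

Let $u^*<u<u_c$. The real parts of any two eigenvalues of a Jacobian have negative sum. So at most one eigenvalue has nonnegative real part, and that eigenvalue is real. Theorem IV.1 excludes it at the nonzero equilibria, which are therefore exponentially stable. The origin is a hyperbolic saddle, and its stable manifold has measure zero. ∎

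## References

[1] A. Bizyaeva, A. Franci, and N. E. Leonard, "Multi-topic belief formation through bifurcations over signed social networks," arXiv:2308.02755, 2023.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1415–1430, 2023.

[3] R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, "Multiagent decision-making dynamics inspired by honeybees," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 2, pp. 793–806, 2018.

[4] V. Thota and A. Bizyaeva, "Constraint-induced redistribution of social influence in nonlinear opinion dynamics," arXiv:2604.05140, 2026.

[5] Y. Xing, A. Bizyaeva, and K. H. Johansson, "Behavior of nonlinear opinion dynamics over large networks," arXiv:2609.14086, 2026.

[6] A. Fontan and C. Altafini, "Multiequilibria analysis for a class of collective decision-making networked systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, 2018; arXiv:1707.00497.

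[7] A. Fontan and C. Altafini, "The role of frustration in collective decision-making dynamical processes on multiagent signed networks," *IEEE Trans. Autom. Control*, vol. 67, no. 10, pp. 5191–5206, 2022.

[8] A. Bizyaeva, G. Amorim, M. Santos, A. Franci, and N. E. Leonard, "Switching transformations for decentralized control of opinion patterns in signed networks: application to dynamic task allocation," *IEEE Control Syst. Lett.*, vol. 6, pp. 3463–3468, 2022. Statement cited as in arXiv:2203.11703.

[9] A. Ambrosetti and G. Mancini, "Sharp nonuniqueness results for some nonlinear problems," *Nonlinear Anal.*, vol. 3, pp. 635–645, 1979.

[10] J. Rohn, "Systems of linear interval equations," *Linear Algebra Appl.*, vol. 126, pp. 39–78, 1989.

[11] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," in *Proc. ACM-SIAM SODA*, 2020.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

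[13] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, pp. 423–439, 1985.

[14] R. A. Smith, "Some applications of Hausdorff dimension inequalities for ordinary differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 104, pp. 235–259, 1986.

[15] M. Y. Li and J. S. Muldowney, "On R. A. Smith's autonomous convergence theorem," *Rocky Mountain J. Math.*, vol. 25, no. 1, 1995.

[16] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. I. Springer, 1985.
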